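# A Fixed Payment Function Guarantees at Most Half of the Welfare in a Differentially Private Data Marketplace under Price Competition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun et al. (SIGMOD 2024) designed a private federated data marketplace in which a price-setting data owner announces a price $p$ and is paid $px^2$ for a privacy budget $x$. We determine how much another payment function could improve its worst-case efficiency. We use a Gaussian model of one aggregation round, with quadratic privacy costs and optimal aggregation weights. The payment is $p\,g(x)$, where $g$ is fixed before the owners' sampling variances are known. The function $g$ may be any nondecreasing, left-continuous, unbounded function with $g(0)=0$.

For every such $g$ and every $\varepsilon>0$, we construct markets in which no pure or mixed equilibrium attains more than $1/2+\varepsilon$ of the optimal welfare. Conversely, the quadratic payment always admits a pure equilibrium. Each pure equilibrium attains at least $(1-2\omega)/(2-2\omega)$ of the optimum if no price-setter's aggregation weight exceeds $\omega<1/2$. Hence one half is the exact constant as owners become small. We also prove that under payments $px^k$ with $k\ge1$, in every market and every equilibrium, a price-setter sells in expectation at most half of the information in its data.

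**Key Words:** Data marketplace, federated learning, differential privacy, price competition, lower bound

## 1 Introduction

### 1.1 Background

In differentially private federated learning (DPFL), data owners perturb their updates before a model requester aggregates them. A larger privacy budget gives the requester a more accurate update and exposes the owner to more risk. DPFL-based marketplaces therefore treat the privacy budget as the good for sale [1, 2, 3].

Sun et al. [1] introduced a marketplace in which some owners set their own prices. Such an owner chooses a number $p$, the requester chooses a budget $x$, and the payment is $px^2$. They measure the welfare of this market numerically and give no worst-case guarantee.

### 1.2 Motivations and Contributions

The quadratic payment is a design choice. An operator could instead use a linear payment, a volume discount, or a menu of discrete privacy levels. *How much welfare can the best payment function guarantee?*

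The answer depends on a feature that privacy budgets have as a good. Once the privacy noise falls below an owner's sampling noise, further budget adds little information. The requester's demand then becomes inelastic, and the owner prefers to raise its price. A payment function can counteract this at a known sampling variance. We prove that none can do so at all sampling variances without being even less efficient elsewhere.

Our results hold in the Gaussian model of Sections 2 and 3.

- ***A Bound for Every Payment Function***: No fixed payment function guarantees more than half of the optimal welfare (Theorem 1). We assume neither convexity nor continuity, and the bound holds for any number of owners and for mixed equilibria.
- ***A Bound on Accuracy***: Unless a payment function has worst-case efficiency zero, there is a sampling variance at which every large market of price-setters delivers, in pure equilibrium, at most $1/2+\varepsilon$ of the available information (Theorem 2). With a weak prior, this nearly doubles the estimation error. For payments $px^k$ with $k\ge1$, the bound $1/2$ holds in expectation for every price-setter in every market, including under incomplete information (Theorem 3).
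- ***A Matching Guarantee***: With the quadratic payment, pure equilibria exist (Theorem 4). Their efficiency is at least $1/2-O(\omega)$ when no price-setter's aggregation weight exceeds $\omega$ (Theorem 5). As owners become small, the payment function of [1] is therefore optimal in the worst case.

### 1.3 Literature Review

*1.3.1 Data Marketplaces.* The game, the privacy costs and the efficiency ratio that we study come from [1]. Chaudhury et al. [4] study competing sellers whose buyers have budgets and value precision linearly. They show that pure equilibria may fail to exist under linear or convex pricing. Fallah et al. [5] analyze platforms that choose both a noise level and a price for user data. Hu et al. [6] design procurement auctions that rank sellers by price per unit of information. To our knowledge, no earlier work bounds the efficiency of all payment functions in a market where owners set prices.

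*1.3.2 Efficiency of Simple Pricing Rules.* That a monopolist stays on the elastic part of its demand curve is classical [7], and this fact underlies Theorem 3. Anderson and Renault [8] bound the resulting welfare loss for linear prices in terms of the curvature of demand. Johari and Tsitsiklis prove a $3/4$ guarantee for proportional allocation [9] and show its optimality within a class of market-clearing mechanisms with scalar bids [10]. We borrow their linearization argument for Theorem 5. Bergemann et al. [11] find the payment rule with the best surplus guarantee for a buyer who knows its demand but not the seller's cost.

Our problem differs in two respects. The seller rescales the payment function before the buyer chooses a quantity, and the function must serve every scale of demand. The main new step is Lemma 3, which compares an owner's revenue across these scales.

## 2 Preliminaries

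### 2.1 A Gaussian Model of One Round

The requester estimates a vector $\theta\in\mathbb R^d$, such as a population gradient. Its prior is $\mathcal N(0,\mathbf I_d/J_0)$ with $J_0>0$. Each owner $w\in\{1,\dots,W\}$ observes $\theta$ plus Gaussian sampling noise of covariance $\mathbf I_d/H_w$. We call $H_w\in(0,\infty)$ the owner's *capacity*.

The variance of the Gaussian mechanism is inversely proportional to its zero-concentrated privacy budget [12]. We choose units so that a budget $x$ adds noise of covariance $\mathbf I_d/x$. This is the only property of differential privacy that we use. All noises are independent, and prices do not depend on the data.

### 2.2 Information and Model Quality

Let $\sigma(y)=y/(1+y)$. A release with budget $x$ has precision

$$h_w(x)=\Big(\frac1{H_w}+\frac1x\Big)^{-1}=H_w\,\sigma(x/H_w),\qquad h_w(0)=0 .$$

We call $h_w=h_w(x_w)$ the *information* sold by $w$, and $s_w=h_w/H_w$ its *share*. Thus $s_w\le1/2$ means that the privacy noise is at least as large as the sampling noise.

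The posterior precision is $J=J_0+\sum_w h_w$. Every estimator has mean squared error at least $d/J$. The posterior mean attains this error and gives owner $w$ the weight $h_w/J$.

## 3 System Model

### 3.1 Data Owner and Model Requester Modeling

- ***Model Requester.*** Its utility is proportional to the reduction in error:
$$U(J)=v\,(1/J_0-1/J),\qquad \Lambda(J):=U'(J)=v/J^2,\qquad v>0.$$
Its profit is $U(J)$ minus all payments.
- ***Privacy Cost.*** Owner $w$ bears the cost $\alpha_wx_w^2$, where $\alpha_w>0$. Its payoff is its payment minus this cost.
- ***Price-taking Data Owners.*** At a linear price $p$, such an owner supplies $p/(2\alpha_w)$. Buying $x_w$ from it therefore costs $2\alpha_wx_w^2$.
- ***Price-setting Data Owners.*** Such an owner announces $p_w>0$ and is paid $p_wg(x_w)$.

**Definition 1 (Payment Function).** *A payment function is a nondecreasing, left-continuous, unbounded map $g:[0,\infty)\to[0,\infty)$ with $g(0)=0$.*

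These conditions ensure that the requester has an optimal purchase at all prices. Step functions, which represent discrete menus, are included.

### 3.2 Price Competition Game

The operator fixes $g$ without knowing the market. Price-setters then announce prices simultaneously, the requester chooses an optimal purchase $\boldsymbol x\ge0$, and price-takers respond. Ties are broken by an arbitrary fixed measurable rule. An *equilibrium* is a pure or mixed Nash equilibrium of the resulting game among price-setters.

**Definition 2 (Efficiency).** *The welfare of a purchase is $\Psi(\boldsymbol x)=U(J)-\sum_w\alpha_wx_w^2$, and $\Psi^*=\max\Psi$. The efficiency of an equilibrium is $\mathbb E[\Psi]/\Psi^*$.*

This is the ratio used in [1], normalized so that buying nothing has welfare zero. We write $\mathcal M(\omega)$ for the class of markets in which every price-setter has $H_w\le\omega J_0$. In these markets, no price-setter's weight exceeds $\omega$.

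Our model differs from that of [1] in using optimal weights rather than equal weights (see Remark 1). We also omit budget limits and the hard quality constraint, except in Theorem 3, which allows both.

## 4 Limits of Arbitrary Payment Functions

Throughout this section, $g$ is any payment function. All owners are price-setters with a common capacity $H$, and $h(x)=H\sigma(x/H)$.

### 4.1 Model Requester's Response

**Lemma 1.** *Let $\boldsymbol x$ be an optimal purchase with precision $J$. Fix an owner $w$, and put $J_z=J-h(x_w)+h(z)$ for $z\ge0$. Then*

$$p_w\,[g(x_w)-g(z)]\le\Lambda(J_z)\,[h(x_w)-h(z)].\tag{1}$$

*If $p_w$ alone is raised, every new optimal purchase $\hat{\boldsymbol x}$ has $\hat x_w\le x_w$.*

*Proof.* Replacing $x_w$ by $z$ cannot increase profit, so the left side of (1) is at most $U(J)-U(J_z)$. By concavity, this is at most the right side.

Adding the optimality inequalities at the old and new prices gives $g(\hat x_w)\le g(x_w)$. If $\hat x_w>x_w$, then (1) with $z=\hat x_w$ gives $g(\hat x_w)>g(x_w)$, a contradiction. □

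### 4.2 Price-setting Data Owners' Revenue

For $x$ with $g(x)>0$, let $R_H(x)$ be the largest $R\ge0$ such that

$$R\,\Big(1-\frac{g(z)}{g(x)}\Big)\le\sigma(x/H)-\sigma(z/H)\qquad\text{for all }z\in[0,x].\tag{2}$$

If information is worth $\lambda$ per unit, then $\lambda HR_H(x)$ is the largest payment at which the requester weakly prefers $x$ to every smaller budget. Taking $z=0$ shows that $R_H(x)\le\sigma(x/H)$.

Fix $c>1$. We compare different budgets by evaluating each at the capacity for which its share is $\sigma(c)$:

$$P(x)=R_{x/c}(x),\qquad P^*=\sup_{g(x)>0}P(x),\qquad n(\zeta)=1-\frac{\sigma(c\zeta)}{\sigma(c)}=\frac{1-\zeta}{1+c\zeta}.$$

For $R>0$, the inequality $P(x)\ge R$ is equivalent to

$$1-\frac{g(\zeta x)}{g(x)}\le\frac{\sigma(c)}{R}\,n(\zeta)\qquad\text{for all }\zeta\in[0,1].\tag{3}$$

We have $P^*\le\sigma(c)$. We also have $P^*>0$. Indeed, the monotone function $g$ is differentiable at some $x$ with $g(x)>0$. There, $g(x)-g(\zeta x)=O(1-\zeta)$ on $[0,1]$, while $n(\zeta)\ge(1-\zeta)/(1+c)$.

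The case $P^*=\sigma(c)$ occurs when $g$ resembles a flat fee on some interval. A flat fee can induce an owner to sell almost all of its information. We first show that it also prevents small trades.

**Lemma 2.** *Suppose $P^*=\sigma(c)$. For all $\varepsilon,\omega>0$ and $W\ge1$, there is a market in $\mathcal M(\omega)$ with $W$ identical price-setters in which $\Psi\le\varepsilon\Psi^*$ at all prices.*

*Proof.* Let $\beta=\min\{\varepsilon/10,1/4\}$, and choose $\bar x$ with $\sigma(c)/P(\bar x)\le1+\beta/8$. For $\zeta\in[\beta,1/2]$,

$$1-n(\zeta)-\zeta=\frac{c\zeta(1-\zeta)}{1+c\zeta}\ge\frac\beta4 .$$

Hence (3) gives

$$g(\zeta\bar x)/g(\bar x)\ge\zeta+\beta/8 .\tag{4}$$

Take $H$ large, then $J_0\ge H/\omega$ large, and set $v=J_0^2$. Then $\Lambda\le1$ and $h'\le1$. We may also ensure that $\Lambda(J)h'(z)\ge1-\beta/8$ for all $J\in[J_0,J_0+WH]$ and $z\in[0,\bar x]$.

Suppose the requester buys $x_w=\zeta\bar x$ with $\zeta\in[\beta,1/2]$. Applying (1) with $z=0$ and with $z=\bar x$ gives

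$$p_wg(\zeta\bar x)\le\zeta\bar x,\qquad p_w[g(\bar x)-g(\zeta\bar x)]\ge(1-\beta/8)(1-\zeta)\bar x .$$

Therefore $g(\zeta\bar x)/g(\bar x)\le\zeta/(1-\beta/8)<\zeta+\beta/8$, contradicting (4). So no purchase lies in $[\beta\bar x,\bar x/2]$.

Set $\alpha_w=2/\bar x$. At all prices,

$$\Psi\le\sum_w\big(x_w-2x_w^2/\bar x\big)\le W\beta\bar x,$$

because terms with $x_w>\bar x/2$ are negative. Buying $\bar x/4$ from every owner gives $\Psi^*\ge W\bar x\,[(1-\beta/8)/4-1/8]\ge W\bar x/10$. □

In the remaining case, there is a capacity at which every large sale earns strictly less than one moderate sale. The idea is that a larger sale with comparable revenue would increase $P$ by a fixed factor, which is impossible near $P^*$.

**Lemma 3.** *Suppose $P^*<\sigma(c)$, and let $C>c$. There exist $H>0$ and $\delta\in(0,1)$ such that $\bar x=cH$ satisfies $g(\bar x)>0$, $R_H(\bar x)>0$, and*

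$$R_H(x)\le(1-\delta)R_H(\bar x)\qquad\text{for all }x\ge CH .$$

*Proof.* Write $P^*=(1-\eta)\sigma(c)$ with $\eta\in(0,1)$, and define

$$\gamma_1=\frac{(c-1)(C-c)}{C+c^2},\qquad \gamma=\frac\eta2\cdot n(c/C)\cdot\frac{\gamma_1}{1+\gamma_1}.$$

Then $0<\gamma\le\min\{\gamma_1,\eta/2\}$. Take any $\bar x$ with $g(\bar x)>0$. Put $H=\bar x/c$, and let $x=yH$ with $y\ge C$. We claim that

$$P(x)\ge(1+\gamma)R,\qquad\text{where }R=\min\{P(\bar x),R_H(x)\}.\tag{5}$$

Assume $R>0$, and put $B=\sigma(c)/R\ge1/(1-\eta)$. By (3), it suffices to prove

$$1-\frac{g(\zeta x)}{g(x)}\le\frac{B\,n(\zeta)}{1+\gamma}\qquad\text{for all }\zeta\in[0,1].\tag{6}$$

Let $\zeta_1=c/y$, so that $\bar x=\zeta_1x$. We consider two ranges of $\zeta$.

*Range 1: $\zeta\ge\zeta_1$.* The case $\zeta=1$ is trivial. For $\zeta<1$,

$$\frac{\sigma(c)\,n(\zeta)}{\sigma(y)-\sigma(\zeta y)}=\frac{c(1+y)(1+\zeta y)}{y(1+c)(1+c\zeta)} .$$

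This increases with $\zeta$ because $y>c$. At $\zeta_1$ it equals

$$\frac{c(1+y)}{y+c^2}=1+\frac{(c-1)(y-c)}{y+c^2}\ge1+\gamma_1 .$$

Since $R\le R_H(x)$, inequality (2) gives

$$1-\frac{g(\zeta x)}{g(x)}\le\frac{\sigma(y)-\sigma(\zeta y)}{R}\le\frac{B\,n(\zeta)}{1+\gamma_1},\tag{7}$$

which implies (6).

*Range 2: $\zeta=\zeta_1\zeta_2$ with $\zeta_2\in[0,1)$.* Put $n_i=n(\zeta_i)$ and $a=n_1/(1+\gamma_1)$. By (7), $g(\bar x)/g(x)\ge1-Ba$. Since $R\le P(\bar x)$, (3) gives $g(\zeta x)/g(\bar x)\ge1-Bn_2$. Both ratios are nonnegative, so

$$1-\frac{g(\zeta x)}{g(x)}\le1-(1-Ba)_+(1-Bn_2)_+\le B\,(a+n_2-an_2).\tag{8}$$

The last step uses $B^2\ge B$ if both factors are positive. Otherwise it uses $1\le B\max\{a,n_2\}$ and $a,n_2\in[0,1]$.

Next, $1-n(\zeta)=(1+c)\zeta/(1+c\zeta)$, and

$$(1+c)(1+c\zeta_1\zeta_2)-(1+c\zeta_1)(1+c\zeta_2)=c(1-\zeta_1)(1-\zeta_2)\ge0 .$$

It follows that $1-n(\zeta)\le(1-n_1)(1-n_2)$, that is, $n(\zeta)\ge n_1+n_2-n_1n_2$. There are two cases.

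- If $n_2\ge1-\eta/2$, then $Bn(\zeta)\ge(1-\eta/2)/(1-\eta)\ge1+\gamma$. The left side of (6) is at most $1$, so (6) holds.
- If $n_2<1-\eta/2$, then $(n_1-a)(1-n_2)\ge\gamma$, because $n_1\ge n(c/C)$. Since $n(\zeta)\le1$,
$$a+n_2-an_2\le n(\zeta)-\gamma\le n(\zeta)/(1+\gamma),$$
and (8) gives (6).

This proves (5). Now choose $\bar x$ with $P(\bar x)>P^*/(1+\gamma)$. For every $x\ge CH$, (5) gives

$$\min\{P(\bar x),R_H(x)\}\le\frac{P^*}{1+\gamma}<P(\bar x).$$

Hence $R_H(x)\le P^*/(1+\gamma)$. As $R_H(\bar x)=P(\bar x)$, we may take $1-\delta=P^*/((1+\gamma)P(\bar x))$. □

We next turn this revenue gap into a profitable price increase.

**Lemma 4.** *Take $H,\bar x,\delta$ from Lemma 3, and let $\bar R=R_H(\bar x)$. Given $\lambda^+,\lambda^->0$ with $(1-\delta)\lambda^+<\lambda^-$, choose $\hat p$ such that*

$$(1-\delta)\lambda^+H\bar R<\hat p\,g(\bar x)<\lambda^-H\bar R .$$

*Every optimal purchase $\boldsymbol x$ has the following properties.*

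*(a) If $x_w\ge CH$ and $\Lambda(J_z)\le\lambda^+$ for all $z\le x_w$, then $p_wg(x_w)\le(1-\delta)\lambda^+H\bar R$ and $p_w<\hat p$.*

*(b) If $p_w=\hat p$ and $\Lambda(J_{\bar x})\ge\lambda^-$, then $x_w\ge\bar x$. In particular, $w$ is paid at least $\hat p\,g(\bar x)$.*

*Proof.* (a) Comparing (1) with (2) gives $p_wg(x_w)\le\lambda^+HR_H(x_w)$, and Lemma 3 applies. Since $g(x_w)\ge g(\bar x)>0$, we also get $p_w<\hat p$.

(b) Suppose $x_w<\bar x$. By (1) with $z=\bar x$, and then by (2),

$$\hat p\,[g(\bar x)-g(x_w)]\ge\lambda^-[h(\bar x)-h(x_w)]\ge\lambda^-H\bar R\,\Big(1-\frac{g(x_w)}{g(\bar x)}\Big).$$

The middle term is positive, so $g(x_w)<g(\bar x)$. Dividing gives $\hat p\,g(\bar x)\ge\lambda^-H\bar R$, a contradiction. □

### 4.3 Bounds on Welfare and Accuracy

**Theorem 1.** *Let $g$ be any payment function. For all $\varepsilon,\omega>0$ and $W\ge1$, there is a market in $\mathcal M(\omega)$ with $W$ identical price-setters in which every equilibrium, pure or mixed, has efficiency at most $1/2+\varepsilon$.*

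*Proof.* Choose $1<c<C$ with $\sigma(C)\le1/2+\varepsilon/2$. If $P^*=\sigma(c)$, apply Lemma 2. Otherwise, take $H$ and $\delta$ from Lemma 3. Put $\lambda^+=\Lambda(J_0)$ and $\lambda^-=\Lambda(J_0+WH)$. Choose $J_0\ge H/\omega$ so large that $(1-\delta)\lambda^+<\lambda^-$. Every value $\Lambda(J_z)$ lies in $[\lambda^-,\lambda^+]$, so the conditions on $\Lambda$ in Lemma 4 always hold.

Suppose that a price $p_w$ leads to a purchase $x_w\ge CH$ against some prices of the other owners. Then $p_w<\hat p$. Against *any* prices of the others, $p_w$ earns a payment of at most $(1-\delta)\lambda^+H\bar R$:

- If the purchase is at least $CH$, this is Lemma 4(a).
- If the purchase is smaller, the payment is at most $p_wg(x_w)$, to which Lemma 4(a) applies.

The price $\hat p$ always earns at least $\hat p\,g(\bar x)$, which is strictly more. By Lemma 1, it does not increase the privacy cost. So $p_w$ is strictly dominated, and in every equilibrium all purchases are below $CH$ almost surely.

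Let all owners have the cost parameter $\alpha$. For any $y>0$, comparison with the purchase $x_w=yH$ gives

$$\mathbb E[\Psi]\le\lambda^+WH\sigma(C),\qquad\Psi^*\ge WH\,\big(\lambda^-\sigma(y)-\alpha y^2H\big).$$

Take $J_0$ and $y$ large, and then $\alpha$ small. The ratio of the two bounds approaches $\sigma(C)$. □

The markets in Theorem 1 have a strong prior. The next result needs no assumption on the prior or on the cost parameters.

**Theorem 2.** *Every payment function $g$ satisfies at least one of the following, and every convex $g$ satisfies (b).*

*(a) The conclusion of Lemma 2 holds, so the worst-case efficiency of $g$ is at most zero.*

*(b) For every $\varepsilon>0$, there are $H$ and $W_0$ with the following property. In every market of $W\ge W_0$ owners, all price-setters of capacity $H$, and for all $\alpha_w$, $v$ and $J_0$, every pure equilibrium satisfies*

$$J\le J_0+(1/2+\varepsilon)WH .$$

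*Proof.* If $P^*=\sigma(c)$ for some $c>1$, then (a) holds. This cannot happen for convex $g$. In that case $g(x/2)\le g(x)/2$, so (3) gives $P(x)\le2\sigma(c)n(1/2)=2\sigma(c)/(2+c)$.

Otherwise, choose $1<c<C$ with $\sigma(C)\le1/2+\varepsilon$, and take $H,\delta$ from Lemma 3. Choose $K>1$ with $(1-\delta)(K+3)^2<(K-1)^2$, and let $W_0=2K$.

Suppose that a pure equilibrium violates (b). Then $J\ge KH$, and some owner $w$ has $x_w\ge CH$. Put $\lambda^+=\Lambda(J-H)$ and $\lambda^-=\Lambda(J+3H)$. These satisfy $(1-\delta)\lambda^+<\lambda^-$. By Lemma 4(a), $p_w<\hat p$ and $w$ is paid less than $\hat p\,g(\bar x)$.

Let $w$ deviate to $\hat p$, and let $\hat{\boldsymbol x}$ and $\hat J$ be the new purchase and precision. We claim that $\hat J\le J+2H$. If not, some owner $m$ has $\hat x_m>x_m$. Let $\Delta g\ge0$ and $\Delta h>0$ be the corresponding increments, and let $\hat p_m\ge p_m$ be the price of $m$ after the deviation. Applying (1) to both purchases gives

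$$\Lambda(J+H)\,\Delta h\le p_m\Delta g\le\hat p_m\Delta g\le\Lambda(\hat J-H)\,\Delta h .$$

This is impossible, because $\hat J-H>J+H$ and $\Lambda$ is strictly decreasing.

Thus $\hat J_{\bar x}\le J+3H$, and Lemma 4(b) shows that $w$ is now paid at least $\hat p\,g(\bar x)$. Its cost does not rise, by Lemma 1. The deviation is profitable, a contradiction. □

When $J_0$ is negligible relative to $WH$, part (b) says that the error is at least $2-O(\varepsilon)$ times the non-private error $d/(J_0+WH)$. This remains true however much the requester values accuracy.

## 5 Equilibrium Analysis under Power Payments

Capacities may now differ, and price-takers may be present.

### 5.1 Information Sold in Equilibrium

For power payments, the loss of information occurs in every market. The following theorem also covers owners who are uncertain about the requester and about each other.

**Theorem 3.** *Let $g(x)=x^k$ with $k\ge1$, and allow price-setters any nondecreasing privacy costs. Let the requester's utility be any concave function of $(h_1,\dots,h_W)$ on a convex feasible set, such that an optimal purchase always exists. The utility and the price-setters' costs may be random and privately known. In every Nash, Bayes–Nash or correlated equilibrium with finite expected payoffs, each price-setter satisfies*

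$$\mathbb E[s_w]\le1/2 .$$

*Proof.* Fix $w$ and a realization of everything except its price, and write $H=H_w$. As a function of the information $t\in[0,H)$, the payment is $p\,\pi(t)$, where $\pi(t)=(t/(1-t/H))^k$. This function is strictly increasing and strictly convex, with

$$\pi'(h_w(x))=kx^{k-1}(1+x/H)^2 .$$

The other owners' payments are likewise convex in their information. Let $\Phi(t)$ be the requester's best profit before paying $w$, given that it buys information $t$ from $w$. Then $\Phi$ is concave, being a partial supremum of a concave function.

Let $x(q)$ be the purchase from $w$ at price $q$, and let $V(q)$ be the payoff of $w$. Fix a price $p$, and suppose first that $x(p)>0$. Put $t_p=h_w(x(p))$ and $\lambda=p\pi'(t_p)$. For $q\ge p$, define $\tilde x(q)$ by

$$q\,\pi'(h_w(\tilde x(q)))=\lambda,$$

or set $\tilde x(q)=0$ if there is no solution. The function $\tilde x$ is continuous and nonincreasing, and $\tilde x(p)=x(p)$. We claim that

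$$\tilde x(q)\le x(q)\le x(p)\qquad\text{for }q>p .\tag{9}$$

The second inequality follows by adding the optimality inequalities at $p$ and $q$. For the first, suppose that $t=h_w(x(q))$ is smaller than $\tilde t=h_w(\tilde x(q))$. Optimality at $p$ implies that the left derivative of $\Phi$ at $t_p$ is at least $\lambda$. Since $t<\tilde t\le t_p$,

$$\Phi(\tilde t)-\Phi(t)\ge\lambda(\tilde t-t)>q\,[\pi(\tilde t)-\pi(t)] .$$

This contradicts optimality at $q$, and proves (9).

Put $y=\tilde x/H$ and $\tilde s=\sigma(y)$. Where $\tilde x>0$, differentiating its defining equation gives $q\tilde x'=-\tilde x/(k-1+2\tilde s)$. Hence

$$\frac{d}{dq}\big(q\tilde x^k\big)=(2\tilde s-1)\cdot\frac{H^k\,y^{k-1}}{(k-1)/y+2/(1+y)}\ge\frac{H^k}{k}(2\tilde s-1).$$

The inequality holds because the fraction increases with $y$ and equals $H^k/k$ at $y=1$, where $2\tilde s-1$ changes sign. The lower bound also holds on any interval where $\tilde x=0$.

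By (9), raising the price does not raise the privacy cost, and the new payment is at least $q\tilde x(q)^k$. Integrating, and using that $\tilde s$ is nonincreasing, we obtain

$$V(q)-V(p)\ge\frac{H^k}{k}\,\big(2\tilde s(q)-1\big)(q-p).\tag{10}$$

If $x(p)=0$, then $V(q)=V(p)$, and (10) holds with $\tilde s\equiv0$.

Now condition on everything that $w$ knows, including its equilibrium price $p$. The left side of (10) has nonpositive expectation, so $\mathbb E[\tilde s(q)]\le1/2$. As $q\downarrow p$, we have $\tilde s(q)\uparrow s_w$. Monotone convergence completes the proof. □

If all owners set prices, Jensen's inequality shows that every estimator has expected error at least $d/(J_0+\frac12\sum_wH_w)$.

**Remark 1.** The equal-weight utility of [1] is $\psi_0-\sum_w1/x_w$. Since $1/x_w=1/h_w-1/H_w$, it is concave in $(h_w)$ for *every* choice of capacities. Its quality constraint and budget limits are convex as well. Applying (10) with $H_w<x_w$ shows that a price-setter always gains from a small price increase. Under equal weights, only a price ceiling can stop prices from rising, which is why we let the requester use optimal weights.

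### 5.2 Existence of Nash Equilibria

For the rest of this section, $g(x)=x^2$ and the model is that of Section 3.

**Theorem 4.** *Every market has a pure equilibrium.*

*Proof.* Put $q_m=p_m$ for price-setters and $q_m=2\alpha_m$ for price-takers. The requester maximizes $U(J)-\sum_mq_mx_m^2$, whose Hessian is negative definite. The optimum is interior, depends smoothly on prices, and satisfies

$$\lambda:=v/J^2=2q_mx_m(1+x_m/H_m)^2\qquad\text{for all }m .\tag{11}$$

Vary only $p_w$. For $m\ne w$, (11) gives

$$dh_m=h_me_m\,d\log\lambda,\qquad e_m=\frac{1-s_m}{1+2s_m}.$$

Also $dJ=-(J/2)\,d\log\lambda$. Therefore

$$dh_w=-D\,d\log\lambda,\qquad D=J/2+\sum_{m\ne w}h_me_m .$$

Let $\kappa_w=h_w/D$, so that $\kappa_w\le2h_w/J<2$. Since $d\log h_w=(1-s_w)\,d\log x_w$, equation (11) for $w$ gives

$$d\log p_w=-T\,d\log x_w,\qquad T=1+2s_w+\kappa_w(1-s_w).$$

The derivative of the payoff $(p_w-\alpha_w)x_w^2$ in $p_w$ is thus $x_w^2F_w/T$, where

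$$F_w=\frac{2\alpha_w}{p_w}+2s_w+\kappa_w(1-s_w)-1 .\tag{12}$$

We show that $F_w$ is strictly decreasing in $p_w$. For $m\neq w$,

$$\frac{d\log(h_me_m)}{d\log\lambda}=\frac{3}{2(1+2s_m)^2}-\frac12>-\frac12 .$$

Hence $dD/d\log\lambda\ge-D/2$, and so $dD/dh_w\le1/2$. It follows that $d\kappa_w/dh_w\ge(1-\kappa_w/2)/D>0$. Both $s_w$ and $\kappa_w$ therefore decrease with $p_w$. The expression $2s+\kappa(1-s)$ increases in both variables when $s<1$ and $\kappa<2$, which proves the assertion.

We have $F_w>0$ for $p_w\le2\alpha_w$. By (11), $x_w\le v/(2p_wJ_0^2)$. So there is a $\bar p$ such that $F_w<0$ whenever $p_w\ge\bar p$, for all $w$ and all other prices. The best response is the unique zero of $F_w$, and it is continuous in the other prices. Brouwer's theorem on $\prod_w[2\alpha_w,\bar p]$ gives an equilibrium. □

### 5.3 Efficiency of the Equilibria

**Theorem 5.** *Let $\omega<1/2$. Every pure equilibrium in which $h_w\le\omega J$ for all price-setters has efficiency at least $(1-2\omega)/(2-2\omega)$. This covers every pure equilibrium of every market in $\mathcal M(\omega)$.*

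*Proof.* Let $\lambda=\Lambda(J)$ at the equilibrium, and define

$$A=U(J)-\lambda(J-J_0),\qquad S_w=\lambda h_w-\alpha_wx_w^2,\qquad O_w=\max_{z\ge0}\,[\lambda h_w(z)-\alpha_wz^2].$$

Concavity gives $A\ge0$ and $\Psi^*\le A+\sum_wO_w$, while $\Psi=A+\sum_wS_w$. It suffices to bound each ratio $S_w/O_w$. We drop the index $w$.

*Price-takers.* By (11), $\lambda h'(x)=4\alpha x$. Bounding $h$ by its tangent at $x$ gives $O\le\lambda h(x)$. Also $\alpha x^2=\lambda xh'(x)/4\le\lambda h(x)/4$. Hence $S\ge\frac34O$.

*Price-setters.* Here $\kappa\le2\omega<1$. Put

$$r=\frac{1-\kappa}{2-\kappa}\le\frac12,\qquad u=\frac sr,\qquad\mu=\frac\alpha p .$$

The condition $F_w=0$ reads $\mu=(1-\kappa)(1-u)/2$, so $u\in(0,1)$. By (11), $p=\lambda(1-s)^3/(2Hs)$, and $x=Hs/(1-s)$. Therefore

$$S=\lambda Hs\,\big(1-\mu(1-s)/2\big)\ge r\cdot\lambda Hu(1-\mu).$$

The tangent to $h$ at share $u$ gives $h(z)\le Hu^2+(1-u)^2z$. Consequently,

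$$O\le\lambda Hu^2+\frac{\lambda^2(1-u)^4}{4\alpha}=\lambda Hu\,\Big[u+\frac{(1-u)^3}{(2-\kappa)(1-s)^3}\Big].$$

Since $u\ge2s$, we have $1-u\le(1-s)^2$, and so $(1-u)^2\le(1-s)^3$. The bracket is thus at most

$$u+\frac{1-u}{2-\kappa}=1-(1-u)r\le1-\mu .$$

Hence $S\ge rO$. Finally, $\kappa\le2\omega$ gives $r\ge(1-2\omega)/(2-2\omega)$. □

Theorems 1, 4 and 5 determine the best possible guarantee.

**Corollary 1.** *Let $\mathrm{Eff}(g,\omega)$ be the infimum over $\mathcal M(\omega)$ of the supremum of equilibrium efficiencies, counted as zero if a market has no equilibrium. For $0<\omega<1/2$,*

$$\frac{1-2\omega}{2-2\omega}\le\mathrm{Eff}(x^2,\omega)\le\sup_g\mathrm{Eff}(g,\omega)\le\frac12 .$$

**Remark 2.** The constant in Theorem 3 is also tight. In a pure equilibrium, (12) gives $s_w=(1-\kappa_w-2\alpha_w/p_w)/(2-\kappa_w)$. Since $x_w\le H_w$, (11) gives $p_w\ge\lambda/(8H_w)$. So $\alpha_w/p_w\to0$ as $v\to\infty$, and then $s_w\to1/2$ as $\omega\to0$. In contrast, (11) shows that every price-taker's share tends to $1$ as $v\to\infty$.

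## 6 Discussions

- ***Pricing Information Instead of Budget***: Theorem 1 requires that $g$ not depend on the owner's capacity. This requirement cannot be dropped. Consider the linear utility $\lambda(J-J_0)$, for which the proof of Theorem 1 applies with $\Lambda\equiv\lambda$. If capacities can be verified, the operator can tie payments to information. This gives each owner a constant share of the value it creates, as in the rule of [11].

**Proposition 1.** *Let the utility be linear and all owners be price-setters. Let owner $w$ be paid $p_wh_w^k$ with $k>1$, where $h_w=H_w$ is allowed at infinite privacy cost. Then an equilibrium exists, and its efficiency is at least $1-(1-1/k)^2$.*

*Proof.* The owners' problems are independent. Put $b=1/k$, and let $\varphi(t)=\alpha t^2/(1-t/H)^2$ be the cost of information $t$. An interior purchase satisfies $kpt^{k-1}=\lambda$ and pays $b\lambda t$. Every $t\in(0,H)$ is induced by some price. The owner therefore induces the unique $h$ with $\varphi'(h)=b\lambda$.

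Since $\varphi'(t)/t$ is increasing, $\varphi(h)\le b\lambda h/2$. So the owner's contribution to welfare is at least $\lambda h(1-b/2)$. For the same reason, the welfare lost is at most

$$\max_{t\ge h}\Big[\lambda(t-h)-\frac{b\lambda(t^2-h^2)}{2h}\Big]=\frac{\lambda h(1-b)^2}{2b}.$$

The efficiency is therefore at least $b(2-b)=1-(1-b)^2$. □

- ***Scope of the Results***: We analyze one round of Gaussian estimation, not multi-round non-convex training. Theorem 1 concerns a single deterministic payment function and one price per owner. It does not cover lotteries over payment functions or bids with two parameters. The guarantee in Theorem 5 is proved for pure equilibria only, and it matches Theorem 1 only as $\omega\to0$.

## 7 Conclusion

We asked how far the choice of payment function can improve a private data marketplace with price-setting owners. In the Gaussian model, no fixed function of the privacy budget guarantees more than half of the optimal welfare. The quadratic payment of Sun et al., combined with optimal weights, attains this bound as owners become small. A better worst-case guarantee requires a richer rule, for example one that prices the information an owner delivers.
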